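# Committee Search Amplification from One *Pointwise* Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

How much probability theory is needed to show that a committee of weak model calls is reliable? Sunkaraneni, Beneventano, Neumarker, Poggio, and Galanti proved that depth-$L$ committee search, with $k$ proposals, $m$ critic calls per proposal, and $r$ votes per pair, fails with probability at most $L(\varepsilon_{\mathrm{prop}}(k)+k^2e^{-\beta m-2r\sigma^2})$. Their proof imports its exponential decay in $r$ from Hoeffding's inequality. We give a short proof that imports no tail bound. Each vote receives a quadratic weight, borrowed from Catoni's work on mean estimation. The identity $(1-2\sigma+2\sigma^2)(1+2\sigma+2\sigma^2)=1+4\sigma^4$ bounds the error indicator by a sum of products of weights. Taking expectations proves the theorem under its original hypotheses, with the smaller selection term $\frac{k^2}{4}(1-\beta)^m(1-2\sigma^2)^r$.

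## 1 Introduction

The training-error bound for boosting has a familiar proof: a mistake forces a product of weights to be large, while each weak learner shrinks the average of that product [3]. Sunkaraneni et al. [1] view verifier-backed committee search as boosting at inference time. We show that their main theorem has a proof of the same kind, and that polynomial weights reduce its calculations to two lines of arithmetic.

The committee samples $k$ actions, filters them with critics of edge $\beta$, and holds a round-robin tournament using comparators of edge $\sigma$. The main theorem of [1] consists of a one-step bound (their Theorem 2) and its end-to-end form,

$$\mathrm{err}_x(k,m,r)\le L_x\big(\varepsilon_{\mathrm{prop}}(k)+k^2e^{-\beta m-2r\sigma^2}\big). \tag{1}$$

Here $L_x$ bounds the depth, and $\varepsilon_{\mathrm{prop}}(k)$ bounds the probability that a step has no sound proposal. Under a latent-variable model, the latter can be replaced by a blind-spot mass $B$ plus a sampling residual $R_k$. We prove all of these statements from the definitions.

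**Running example.** Suppose that a comparator prefers a correct patch to an incorrect one with probability $3/4$, so $\sigma=1/4$. Give the pair weight $1$. Multiply it by $5/8$ after each right vote and by $13/8$ after each wrong vote. Since $\frac58\cdot\frac{13}8=\frac{65}{64}$, the incorrect patch can avoid defeat only if the final weight is at least $1$. Yet each vote multiplies the expected weight by $\frac34\cdot\frac58+\frac14\cdot\frac{13}8=\frac78$. A vote therefore enters the bound exactly as a critic of edge $1/8=2\sigma^2$ would.

**Contributions.**

(i) **An arithmetic proof.** The one-step theorem is the expectation of one deterministic inequality. The proof uses no concentration theorem, moment-generating-function estimate, calculus, or parameter optimization.

(ii) **Full strength without cases.** The same argument covers even and odd $r$, votes of unequal accuracy, arbitrary tie-breaking, and the endpoint $\sigma=1/2$. It gives a slightly smaller bound than (1).

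## 2 Related Work

**Committee search.** The model and theorem are due to Sunkaraneni et al. [1]. Their revised paper [2] states the same bound for odd $r$. Our numbering and proof comparisons refer to [1]. That proof applies Hoeffding's inequality [4] to each sound–unsound pair, takes a union bound, compares Copeland scores, and sums errors along the trajectory. We keep their score comparison and trajectory argument, and reprove both. We know of no other proof of the theorem.

**Selection by noisy tournaments.** Chen et al. [5] earlier proved a coverage-plus-comparison bound for knockout tournaments, with selection term $\lceil\log_2k\rceil e^{-2r\sigma^2}$. Shah and Wainwright [6] analyze win counting for ranking. Li et al. [7] obtain a Copeland selection term linear in the pool size, for i.i.d. candidates and a fixed comparator. These results concern other protocols or hypotheses and do not include a critic stage.

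**Weights and majority votes.** Dominating an error indicator by a product is the idea behind Chernoff bounds and the analysis of AdaBoost [3]. The polynomial $1+y+y^2/2$, and the fact that its values at $\pm y$ have product at least $1$, come from Catoni [8, Eq. (2.1) and Proposition 2.1]. Wang and Ramdas [9] use it sequentially. Our contribution is the observation that this polynomial, used directly as a vote weight, gives the committee theorem with no loss in the exponent.

Two classical arguments give the slightly sharper majority bound $(1-4\sigma^2)^{r/2}$. AdaBoost's optimized weights do so, but involve square roots and are singular at $\sigma=1/2$. Counting vote sequences [10] also does so, but needs an extra reduction when the votes have unequal accuracies. The polynomial weight avoids both complications.

## 3 The Committee Model

We recall the setting of [1]. Fix a task instance $x$.

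**Definition 1 (State system).** A countable state space contains a set of *valid* states, including the initial state. Some valid states are *terminal*, and the verifier accepts every terminal state. Each valid state $s$ has a rank $d_x(s)\in\{0,\dots,L_x\}$, which is zero exactly when $s$ is terminal. Actions move the system between states. Call a state *active* if it is reachable, valid, and nonterminal.

**Definition 2 (Sound actions).** An action at an active state is *sound* ("progressing-sound" in [1]) if it leads to a valid state of smaller rank. Otherwise it is *unsound*.

**Committee protocol $\Pi_{k,m,r}$.** Let $k\ge1$ and $m,r\ge0$ be integers. Until it reaches a terminal state, the protocol repeats the following step.

1. Draw $k$ candidate actions. Duplicates count as separate candidates.
2. Call the critic $m$ times on each candidate. A candidate *survives* if no call rejects it. If none survives, stop and fail.
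3. Play a match of $r$ comparator votes between every two survivors. The one with more votes scores $1$ and the other scores $0$. A draw may give each any score in $[0,1]$.
4. Apply a survivor of highest total score (a Copeland winner), breaking ties arbitrarily.

**Assumption 1 (Local identifiability with fresh calls).** There are $\beta\in[0,1]$ and $\sigma\in[0,\frac12]$ such that the following hold at each step from an active state, conditionally on the state and the candidates.

(i) Sound candidates are never rejected.

(ii) The $m$ critic calls on an unsound candidate are independent, and each rejects with probability at least $\beta$.

(iii) If $a$ is sound and $b$ is unsound, then, given also that $b$ survives, the $r$ votes in their match are independent, and each prefers $a$ with probability at least $\frac12+\sigma$.

These are the edge and independence conditions of [1, Assumption 2 and Appendix E.2]. Matches between two sound candidates, or two unsound ones, are unrestricted. So is the dependence between different matches or steps.

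A step *errs* if it does not apply a sound action, which includes the case of no survivors. For a step taken from an active state $s$, let $\varepsilon_{\mathrm{loc}}(s)$ be the conditional probability that it errs, and let $\varepsilon_{\mathrm{prop}}(k;s)$ be the conditional probability that none of its candidates is sound. Suprema over $s$ range over active states, and also over step numbers if the probabilities depend on them. Finally, $\mathrm{err}_x(k,m,r)$ is the probability that the run does not end in an accepted state.

## 4 From Weights to Reliable Steps

Consider a sound candidate $a$ and an unsound candidate $b$. If $b$ survives, put $v_j=+1$ when the $j$-th vote of their match prefers $a$, and $v_j=-1$ otherwise. Define

$$w(v):=1-2\sigma v+2\sigma^2,\qquad W_{ab}:=\begin{cases}\prod_{j=1}^r w(v_j)&\text{if $b$ survives,}\\ 0&\text{otherwise.}\end{cases}$$

The pointwise inequality of the title is

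$$\mathbf 1\{\text{the step errs}\}\ \le\ \mathbf 1\{\text{no candidate is sound}\}+\sum_{a\text{ sound}}\ \sum_{b\text{ unsound}}W_{ab}. \tag{2}$$

Its expectation gives the one-step theorem.

**Theorem 1 (One-step bound).** *Under Assumption 1, every active state $s$ satisfies*

$$\varepsilon_{\mathrm{loc}}(s)\le\varepsilon_{\mathrm{prop}}(k;s)+\eta,\qquad \eta:=\frac{k^2}{4}(1-\beta)^m(1-2\sigma^2)^r.$$

The proof is in Appendix A. Since $1-y\le e^{-y}$,

$$\eta\le k^2(1-\beta)^me^{-2r\sigma^2}\le k^2e^{-\beta m-2r\sigma^2},$$

so both forms of the bound in [1, Theorem 2] follow. The exponential function is needed only for this comparison.

## 5 Summing Along a Trajectory

A run can fail only if one of its first $L_x$ steps errs at an active state. Let $M_t$ be the event that step $t$ is taken from an active state and has no sound candidate. Put $\varepsilon_{\mathrm{prop}}(k):=\sup_s\varepsilon_{\mathrm{prop}}(k;s)$.

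**Theorem 2 (End-to-end bound).** *Under Assumption 1,*

$$\mathrm{err}_x(k,m,r)\le\sum_{t=1}^{L_x}\big(\mathbb P(M_t)+\eta\big)\le L_x\big(\varepsilon_{\mathrm{prop}}(k)+\eta\big).$$

*This remains true if the protocol is stopped after $L_x$ steps.*

In particular, (1) holds. The proof is in Appendix B.

## 6 Proposal Error and Blind Spots

Theorems 1 and 2 allow any proposal distribution. For completeness, we recover the evaluations of the proposal term given in [1]. All three are instances of one product formula.

**Corollary 1 (The proposal term).** *Fix an active state $s$.*

*(a) If the proposals are independent and each is sound with probability at least $\alpha$, then $\varepsilon_{\mathrm{prop}}(k;s)\le(1-\alpha)^k\le e^{-\alpha k}$.*

*(b) If independent calls cycle through a portfolio $P$, some member of which proposes a sound action with probability at least $\alpha_0>0$, then $\varepsilon_{\mathrm{prop}}(k;s)\le(1-\alpha_0)^{\lfloor k/|P|\rfloor}$.*

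*(c) If, given a latent variable $Z$, the proposals are independent and each is sound with probability $q_s(Z)$, then $\varepsilon_{\mathrm{prop}}(k;s)=B_s+R_k(s)$, where*

$$B_s:=\mathbb P(q_s(Z)=0),\qquad R_k(s):=\mathbb E\big[(1-q_s(Z))^k\mathbf 1\{q_s(Z)>0\}\big]\xrightarrow[k\to\infty]{}0.$$

The proof is in Appendix C. If (c) applies at every active state, put $B:=\sup_sB_s$ and $R_k:=\sup_sR_k(s)$. Theorem 2 then gives the three-term decomposition of [1, Section 6]:

$$\mathrm{err}_x(k,m,r)\le L_x(B+R_k+\eta)\le L_x\big(B+R_k+k^2e^{-\beta m-2r\sigma^2}\big).$$

**Choosing the committee size.** Suppose that (b) applies at every active state, $L_x\ge1$, and $0<\delta<1$. Choose

$$k=|P|\left\lceil\frac{\ln(2L_x/\delta)}{\alpha_0}\right\rceil,\qquad \beta m+2r\sigma^2\ge\ln\frac{k^2L_x}{2\delta}.$$

Then $\varepsilon_{\mathrm{prop}}(k)$ and $\eta$ are each at most $\delta/(2L_x)$. The protocol therefore succeeds with probability at least $1-\delta$ within $L_x\big(k+mk+r\binom k2\big)$ calls. This recovers the polynomial-resource guarantee of [1, Theorem 3].

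## 7 Discussion and Limitations

The proof in [1] is already short once Hoeffding's inequality is granted. The standard proof of that inequality passes to exponential moments, bounds them by convexity and a Taylor estimate, and optimizes a parameter. The two lines (3) and (4) below replace all of this. The weights also account for criticism and voting together, so the separate estimates of bad events become one expectation. The simplification lies in this probabilistic part. The combinatorial part is that of [1].

The proof also shows how little is used about the votes. Independence can be weakened to the condition that each $v_j$ has conditional mean at least $2\sigma$ given also the earlier votes of its match: integrate out the factors from last to first. Abstentions can be coded as $v_j=0$ under the same mean condition, because $w(0)\ge1$.

We do not claim that $\eta$ is optimal. Like the original theorem, our bound requires critics that never reject sound actions and a comparator edge on every sound–unsound pair. Whether a deployed model meets these conditions is an empirical question.

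## References

[1] V. Sunkaraneni, P. Beneventano, R. Neumarker, T. Poggio, and T. Galanti. Agentic systems as boosting weak reasoning models. Preprint, 2026.

[2] V. Sunkaraneni, P. Beneventano, R. Neumarker, T. Poggio, and T. Galanti. Inference-time amplification of weak reasoning models. arXiv:2605.14163, 2026. Revised version of [1].

[3] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[5] Y. Chen, X. Pan, Y. Li, B. Ding, and J. Zhou. Provable scaling laws for the test-time compute of large language models. arXiv:2411.19477, 2024.

[6] N. B. Shah and M. J. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. arXiv:1512.08949, 2015.

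[7] X. Li, L. Zhao, D. Shi, J. Jiang, J. Gao, and A. Han. Alignment modulo prompt baselines: Learning best-of-$k$ selection from one reward bit. arXiv:2612.26595, 2026.

[8] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185, 2012. Numbering as in arXiv:1009.2048.

[9] H. Wang and A. Ramdas. Catoni-style confidence sequences for heavy-tailed mean estimation. arXiv:2202.01250, 2022.

[10] M. Sipser. *Introduction to the Theory of Computation*, 3rd edition, Section 10.2. Cengage Learning, 2013.

## A Proof for Section 4

**Theorem 1 (restated).** *Under Assumption 1, $\varepsilon_{\mathrm{loc}}(s)\le\varepsilon_{\mathrm{prop}}(k;s)+\frac{k^2}4(1-\beta)^m(1-2\sigma^2)^r$ at every active state $s$.*

*Proof.* The weights satisfy

$$w(-1)\ge1,\qquad w(+1)\,w(-1)=(1+2\sigma^2)^2-4\sigma^2=1+4\sigma^4\ge1. \tag{3}$$

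In particular, they are positive. So it suffices to check (2) when the step errs although some candidate is sound. All sound candidates survive, so the selected candidate is an unsound survivor.

Let $u$ be the number of unsound survivors. If each of them lost to every sound candidate, then sound candidates would score at least $u$ and unsound ones at most $u-1$, contradicting the selection. Hence some unsound survivor $b$ did not lose to some sound $a$. In their match, each vote $+1$ can be paired with a distinct vote $-1$. By (3), every pair and every leftover vote contributes a factor of at least $1$. Thus $W_{ab}\ge1$, which proves (2).

Now condition on the state and the candidates, and fix any sound $a$ and unsound $b$. The candidate $b$ survives with probability at most $(1-\beta)^m$. Given that it does, the votes are independent with $\mathbb E v_j\ge2\sigma$, so

$$\mathbb E\,w(v_j)\le1-4\sigma^2+2\sigma^2=1-2\sigma^2. \tag{4}$$

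Therefore $\mathbb E W_{ab}\le(1-\beta)^m(1-2\sigma^2)^r$. If $g$ candidates are sound, the sum in (2) has $g(k-g)\le k^2/4$ terms. Taking the conditional expectation of (2) and averaging over the candidates proves the theorem. ∎

## B Proof for Section 5

**Theorem 2 (restated).** *Under Assumption 1, $\mathrm{err}_x(k,m,r)\le\sum_{t=1}^{L_x}(\mathbb P(M_t)+\eta)\le L_x(\varepsilon_{\mathrm{prop}}(k)+\eta)$, even if the protocol is stopped after $L_x$ steps.*

*Proof.* Let $E_t$ be the event that step $t$ is taken from an active state and errs. Averaging Theorem 1 over that state gives $\mathbb P(E_t)\le\mathbb P(M_t)+\eta\le\varepsilon_{\mathrm{prop}}(k)+\eta$. If none of $E_1,\dots,E_{L_x}$ occurs, then each of these steps that is taken preserves validity and lowers the rank. The run then reaches rank zero within $L_x$ steps and is accepted. Hence $\mathrm{err}_x(k,m,r)\le\sum_{t=1}^{L_x}\mathbb P(E_t)$. ∎

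## C Proof for Section 6

*Proof of Corollary 1.* Work conditionally on the state $s$. If, given $Z$, the proposals are independent and the $i$-th is sound with probability $q_i(Z)$, then

$$\varepsilon_{\mathrm{prop}}(k;s)=\mathbb E\prod_{i=1}^k\big(1-q_i(Z)\big).$$

For (a) and (b), take $Z$ constant. In (a), every factor is at most $1-\alpha$. In (b), at least $\lfloor k/|P|\rfloor$ factors are at most $1-\alpha_0$, and the rest are at most $1$. In (c), the product is $(1-q_s(Z))^k$, and splitting the expectation according to whether $q_s(Z)=0$ gives $B_s+R_k(s)$. The integrand of $R_k(s)$ lies in $[0,1]$ and tends to zero pointwise, so $R_k(s)\to0$ by bounded convergence. ∎
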